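# Borel flows over time through finite networks

Claude

*Autonomous unpublished manuscript*

## A short proof of the MaxFlow-MinCut Theorem

**Abstract** Borel flows describe the traffic on an arc by a measure on the time axis, and so cover discrete and continuous flows over time at once. Koch, Nasrabadi, and Skutella proved a MaxFlow-MinCut Theorem for them. It concerns finite networks whose arc capacities are finite Borel measures and whose storage capacities are right continuous, of bounded variation, and zero at $\pm\infty$.

We give a short proof under the same assumptions, including the existence of both a maximum flow and a minimum cut. The static theorem is applied to finite networks that monitor storage at only finitely many times. Along a suitable subsequence, their flows converge to a maximum Borel flow, and the limit inferior of their cuts is a minimum Borel cut. The proof also allows each transit time to be a Borel function of the departure time.

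**Keywords** Flows Over Time · Borel Flows · Time-Expanded Networks · MaxFlow-MinCut

## 1 Introduction

In a flow over time, material needs time to cross an arc and may wait at nodes, while the capacities for both activities can change. As for static flows, one would like to certify that a flow is maximum by exhibiting a cut of the same value. Such a cut has to specify the side of each node at each moment.

Ford and Fulkerson [6] treated discrete time, where the time-expanded network reduces the question to the static one. Anderson, Nash, and Philpott [2] proved a MaxFlow-MinCut Theorem in continuous time without transit times, and Philpott [10] added transit times. Koch, Nasrabadi, and Skutella [8] brought the two time models together by taking flows and arc capacities to be measures. Their main result [8, Theorem 3] is the subject of this paper. Koch and Nasrabadi [7] relate it to strong duality for a linear program over measures.

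The proof in [8], the only one known to us, follows the augmenting path method. Starting from a maximum flow, it builds the reachable part of the residual network by an infinite procedure with a Lebesgue decomposition at each step. It then has to show that flow can actually be sent to the reachable part, and to analyze the boundary of that part.

**Contribution of the paper.** We obtain the flow and the cut together, as limits of optimal pairs in finite networks. The main obstacle is that a limit of cuts might be too irregular to have a capacity at all. We deal with it by passing to the limit in the complementary slackness conditions, which make sense for arbitrary Borel sets. These conditions survive by the Borel–Cantelli Lemma, and they force the regularity required of a cut. No reachability procedure, Lebesgue decomposition, or augmentation of Borel flows is needed. We use only the static MaxFlow-MinCut Theorem and textbook measure theory.

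The argument never uses that transit times are constant. It therefore answers the time-dependent case of a question in [8, Section 8]. Outside the Borel model, duality with time-dependent transit times is known; see [3, Theorem 1], where it is attributed to Tjandra.

Several ingredients come from earlier work. Lemma 1 is essentially [8, Lemma 1], with a shorter proof. Lemma 2 is the weak duality computation of [8] with the error terms kept, and the endpoint conditions (9) also appear in the proof of [8, Lemma 10]. Our finite networks are condensed time-expanded networks in the spirit of Fleischer and Skutella [5]. The contraction we use appears, for integer times and unlimited storage, in Chawla and Sheridan [4]. Discretization is an established route to duality in continuous linear programming, see Pullan [11] and Shindin and Weiss [13]. Aharoni et al. [1] formulate duality for countable networks through complementary slackness and also work with approximating flow-cut pairs. Combining a fast subsequence with the Borel–Cantelli Lemma is the usual way to pass from convergence in measure to convergence almost everywhere. Finally, Lovász [9] develops flows on measurable spaces from the Hahn–Banach Theorem. His capacities are measures on pairs of points, and pointwise storage bounds are not part of that model.

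**Outline.** Sections 2 and 3 recall Borel flows and cuts and prove weak duality. Section 4 gives the optimality conditions, and Section 5 constructs the finite networks. The theorem is proved in Section 6, and Section 7 concludes. Appendix A lists the facts from measure theory that we use, and Appendix B proves Lemma 1.

## 2 Borel flows

Let $G=(V,E)$ be a finite directed graph with source $s$ and sink $t\ne s$, and put $V^\circ:=V\setminus\{s,t\}$. We write $\delta^+(v)$ for the arcs out of $v$ and $\delta^-(v)$ for the arcs into $v$. The following data are fixed throughout.

- Each arc $e$ has a *capacity* $u_e$, a finite Borel measure on $\mathbb R$.
- Each arc $e$ has a Borel measurable *arrival map* $T_e:\mathbb R\to\mathbb R$. Flow entering $e$ at time $\theta$ leaves it at time $T_e(\theta)$.
- Each node $v\in V^\circ$ has a *storage capacity* $U_v:\mathbb R\to\mathbb R_{\ge0}$, which is right continuous, has bounded variation, and satisfies $U_v(\pm\infty)=0$.

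The model of [8] is the case $T_e(\theta)=\theta+\tau_e$, with $\tau_e\in\mathbb R$ of either sign. (The lower storage bounds in [8] serve only for residual networks and are zero in the given network.)

A *Borel flow* is a family $x=(x_e)_{e\in E}$ of Borel measures with $0\le x_e\le u_e$. Its net inflow at a node $v$ is the finite signed measure

$$
y_v(A):=\sum_{e\in\delta^-(v)}x_e\big(T_e^{-1}(A)\big)-\sum_{e\in\delta^+(v)}x_e(A). \tag{1}
$$

Its *storage* at $v$ is $Y_v(\theta):=y_v((-\infty,\theta])$, and its *value* is $\operatorname{val}(x):=-y_s(\mathbb R)$. We call $x$ an *$s$-$t$ Borel flow* if

$$
Y_s(\theta)\le 0\le Y_t(\theta)\qquad\text{and}\qquad 0\le Y_v(\theta)\le U_v(\theta)\quad\forall v\in V^\circ \tag{2}
$$

for all $\theta\in\mathbb R$. In that case $Y_v(\pm\infty)=0$ for $v\in V^\circ$.

## 3 Borel cuts

A *separation* is a family $S=(S_v)_{v\in V}$ of Borel sets with $S_s=\mathbb R$ and $S_t=\emptyset$. We think of $S_v$ as the times at which $v$ is on the source side. An arc $e=(v,w)$ crosses $S$ forward or backward at the departure times

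$$
F_e(S):=S_v\setminus T_e^{-1}(S_w)\qquad\text{and}\qquad B_e(S):=T_e^{-1}(S_w)\setminus S_v,
$$

respectively. Take $A=S_v$ in (1) and sum over $v\in V$. The source contributes $-\operatorname{val}(x)$ to the left side and the sink contributes zero. Hence every Borel flow $x$ and every separation $S$ satisfy

$$
\operatorname{val}(x)=\sum_{e\in E}\big[x_e(F_e(S))-x_e(B_e(S))\big]+\sum_{v\in V^\circ}y_v(S_v). \tag{3}
$$

The following notation treats all types of intervals at once. For a nonempty interval $I$ with endpoints $\alpha\le\beta$ and a right continuous function $M$ of bounded variation, let

$$
\ell_I(M):=\begin{cases}M(\alpha-)&\text{if }\alpha\in I,\\ M(\alpha)&\text{if }\alpha\notin I,\end{cases}
\qquad
r_I(M):=\begin{cases}M(\beta)&\text{if }\beta\in I,\\ M(\beta-)&\text{if }\beta\notin I.\end{cases}
$$

Here $M(\theta-)$ is the left limit, and at an infinite endpoint we take the limit of $M$. Thus

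$$
y_v(I)=r_I(Y_v)-\ell_I(Y_v). \tag{4}
$$

For a separation $S$ and $v\in V^\circ$, set

$$
U_v^{\succ0}:=\{\theta\mid U_v(\theta-)>0\text{ or }U_v(\theta)>0\},\qquad \Gamma_v:=S_v\cap U_v^{\succ0}. \tag{5}
$$

Let $\mathcal I_v$ be the set of connected components of $\Gamma_v$, that is, its maximal intervals. Following [8], $S$ is an *$s$-$t$ Borel cut* if every $\Gamma_v$ is a countable union of intervals, or equivalently, if every $\mathcal I_v$ is countable. Its *capacity* is then

$$
\operatorname{cap}(S):=\sum_{e\in E}u_e(F_e(S))+\sum_{v\in V^\circ}\sum_{I\in\mathcal I_v}r_I(U_v)\ \in[0,\infty]. \tag{6}
$$

For constant transit times this is formula (7) of [8]. Single points count as closed intervals, and they cannot be avoided.

*Example 1* Take the path $s\to v\to t$ with zero transit times. Let $u_{(s,v)}$ be an atom of mass $2$ at time $0$. Let $u_{(v,t)}$ be a unit atom at $0$ plus Lebesgue measure on $[-1,0]$, and let $U_v$ be the indicator function of $[-1,0)$. The choice $S_v=\{0\}$ has capacity $1$. In any cut of capacity at most $1$, the set $S_v$ contains $0$ and meets $[-1,0]$ in a Lebesgue null set. So $\{0\}\in\mathcal I_v$ for every minimum cut.

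The next lemma, proved in Appendix B, explains why times outside $U_v^{\succ0}$ can be ignored in the storage term.

**Lemma 1** *Let $\mu$ be a finite signed Borel measure on $\mathbb R$, and let $M(\theta):=\mu((-\infty,\theta])$. If $M(\theta-)=M(\theta)=0$ for all $\theta$ in a Borel set $Z$, then $\mu(Z)=0$.*

**Lemma 2** *For every $s$-$t$ Borel flow $x$ and every $s$-$t$ Borel cut $S$,*

$$
\begin{aligned}
\operatorname{cap}(S)-\operatorname{val}(x)={}&\sum_{e\in E}\big[(u_e-x_e)(F_e(S))+x_e(B_e(S))\big]\\
&+\sum_{v\in V^\circ}\sum_{I\in\mathcal I_v}\big[r_I(U_v-Y_v)+\ell_I(Y_v)\big].
\end{aligned}\tag{7}
$$

*In particular, $\operatorname{val}(x)\le\operatorname{cap}(S)$.*

*Proof* Let $v\in V^\circ$. Since $0\le Y_v\le U_v$, Lemma 1 gives $y_v(S_v\setminus\Gamma_v)=0$. By (4),

$$
y_v(S_v)=\sum_{I\in\mathcal I_v}\big[r_I(Y_v)-\ell_I(Y_v)\big], \tag{8}
$$

and the series converges absolutely because $y_v$ is finite. Insert (8) into (3) and subtract the result from (6). This yields (7), in which every term on the right is nonnegative. □

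## 4 Optimality conditions

We now give conditions for optimality that do not mention the components of $\Gamma_v$. This is what allows us to verify them for a limit of cuts. The separation in the next lemma is not assumed to be a Borel cut.

**Lemma 3** *Let $x$ be an $s$-$t$ Borel flow and $S$ a separation. Suppose that for all $e\in E$, all $v\in V^\circ$, and all real $a<b$:*

*(i) $(u_e-x_e)(F_e(S))=0$ and $x_e(B_e(S))=0$;*

*(ii) if $\inf_{[a,b)}(U_v-Y_v)>0$ and $a\in S_v$, then $b\in S_v$;*

*(iii) if $\inf_{[a,b)}Y_v>0$ and $b\in S_v$, then $a\in S_v$.*

*Then $S$ is an $s$-$t$ Borel cut and $\operatorname{cap}(S)=\operatorname{val}(x)$.*

*Proof* Fix $v\in V^\circ$ and $I\in\mathcal I_v$, with endpoints $\alpha\le\beta$. We claim that

$$
r_I(U_v-Y_v)=0\qquad\text{and}\qquad \ell_I(Y_v)=0. \tag{9}
$$

Both $U_v-Y_v$ and $Y_v$ are at most $U_v$. So if either has positive infimum on $[a,b)$, then the closed interval $[a,b]$ lies in $U_v^{\succ0}$.

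Suppose that $r_I(U_v-Y_v)>0$, so that $\beta$ is finite. If $\beta\in I$, take $a=\beta$ and $b$ slightly larger. Otherwise take $b=\beta$ and $a$ slightly smaller. In both cases $a\in I$, $b\notin I$, and $\inf_{[a,b)}(U_v-Y_v)>0$. Condition (ii), applied to $a$ and each point of $(a,b]$, gives $[a,b]\subseteq S_v$. Hence $[a,b]\subseteq\Gamma_v$, contrary to the maximality of $I$.

Suppose that $\ell_I(Y_v)>0$, so that $\alpha$ is finite. If $\alpha\in I$, take $b=\alpha$ and $a$ slightly smaller. Otherwise take $a=\alpha$ and $b$ slightly larger. Now $a\notin I$, $b\in I$, and $\inf_{[a,b)}Y_v>0$. Condition (iii), applied to each point of $[a,b)$ and $b$, leads to $[a,b]\subseteq\Gamma_v$ and the same contradiction. This proves (9).

Only countably many components have positive length. If $\{\theta\}$ is a component, then (9) says that $U_v(\theta)=Y_v(\theta)$ and $Y_v(\theta-)=0$. Were both $U_v$ and $Y_v$ continuous at $\theta$, we would get $U_v(\theta-)=U_v(\theta)=0$, although $\theta\in U_v^{\succ0}$. Thus $\theta$ is one of the countably many jump points of $U_v$ or $Y_v$. So $\mathcal I_v$ is countable and $S$ is an $s$-$t$ Borel cut. By (i) and (9), the right side of (7) vanishes. □

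## 5 Finite networks

If (2) is imposed at only finitely many times, the problem becomes a static one. A finite set $Q=\{q_1<\dots<q_m\}$ divides $\mathbb R$ into the *cells*

$$
(-\infty,q_1],\ (q_1,q_2],\ \dots,\ (q_m,\infty).
$$

A *$Q$-separation* is a separation $S$ in which every $S_v$ is a union of cells. A point $q\in Q$ is an *exit time* of $v$ if the cell ending at $q$ lies in $S_v$ and the next cell does not. It is an *entry time* if the next cell lies in $S_v$ and the cell ending at $q$ does not. We denote the sets of these times by $\operatorname{Ex}_v(S)$ and $\operatorname{En}_v(S)$.

**Lemma 4** *For every finite nonempty $Q\subset\mathbb R$, there are a Borel flow $x$ satisfying (2) for all $\theta\in Q$ and a $Q$-separation $S$ such that*

$$
\operatorname{val}(x)=\sum_{e\in E}u_e(F_e(S))+\sum_{v\in V^\circ}\ \sum_{q\in\operatorname{Ex}_v(S)}U_v(q). \tag{10}
$$

*Proof* If $e$ enters $s$ or leaves $t$, then $F_e(S)=\emptyset$ for every separation. We put $x_e:=0$ on these arcs and disregard them. This ensures $Y_s\le0\le Y_t$.

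Form a static network with a node $(v,I)$ for every $v\in V$ and every cell $I$, and with two kinds of arcs.

- For $e=(v,w)$ and cells $I,J$, there is an arc from $(v,I)$ to $(w,J)$ of capacity $u_e(A_{e,I,J})$, where $A_{e,I,J}:=I\cap T_e^{-1}(J)$.
- For $v\in V^\circ$ and $q\in Q$, there is a *holdover arc* of capacity $U_v(q)$ from $(v,I)$ to $(v,I')$, where $I$ is the cell ending at $q$ and $I'$ is the next cell.

Merge the nodes $(s,I)$ into one source and the nodes $(t,I)$ into one sink. By the static MaxFlow-MinCut Theorem [6], this finite network has a feasible flow $f$ and a cut whose capacity equals the value of $f$.

Let $S_v$ be the union of the cells $I$ with $(v,I)$ on the source side of the cut. Then $S$ is a $Q$-separation, and the capacity of the cut is the right side of (10).

For fixed $e$, the sets $A_{e,I,J}$ partition $\mathbb R$. On each of them, let $x_e$ be $u_e$ scaled by a constant in $[0,1]$, chosen so that $x_e(A_{e,I,J})$ equals the flow of $f$ on the corresponding arc. Then $x$ is a Borel flow with the same value as $f$, and for $v\in V^\circ$ the net inflow of $f$ into $(v,I)$ along arcs of the first kind is $y_v(I)$. Summing flow conservation over the cells in $(-\infty,q]$ shows that $Y_v(q)$ is the flow on the holdover arc of $v$ at $q$. Therefore $0\le Y_v(q)\le U_v(q)$. □

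## 6 MaxFlow-MinCut Theorem

It remains to let $Q$ grow to a dense set.

**Theorem 1 (MaxFlow-MinCut Theorem)** *In every network satisfying the assumptions of Section 2, there are an $s$-$t$ Borel flow $x$ and an $s$-$t$ Borel cut $S$ with $\operatorname{val}(x)=\operatorname{cap}(S)$. The flow has maximum value and the cut has minimum capacity.*

*Proof* Choose finite nonempty sets $Q_1\subseteq Q_2\subseteq\cdots$ with union $\mathbb Q$. Let $x^n$ and $S^n$ be given by Lemma 4 for $Q_n$.

*The flow.* Since $0\le x^n_e\le u_e$, fact (A2) of Appendix A lets us pass to a subsequence along which $x_e^n(A)\to x_e(A)$ for every arc $e$ and every Borel set $A$, where $x$ is a Borel flow. By (1), the values converge and the storage functions converge pointwise. Thus $x$ satisfies (2) at every rational time, and by right continuity at every time. So $x$ is an $s$-$t$ Borel flow. Passing to a further subsequence and renumbering, we may assume that

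$$
\operatorname{val}(x^n)-\operatorname{val}(x)\le2^{-n}\qquad\forall n.
$$

From now on, $y_v$ and $Y_v$ refer to the limit flow $x$. For $v\in V^\circ$, summing (4) over the cells in $S_v^n$ and using $Y_v(\pm\infty)=0$ gives

$$
y_v(S_v^n)=\sum_{q\in\operatorname{Ex}_v(S^n)}Y_v(q)-\sum_{q\in\operatorname{En}_v(S^n)}Y_v(q).
$$

Subtracting (3) for the pair $x,S^n$ from (10) for the pair $x^n,S^n$, we therefore obtain

$$
\begin{aligned}
&\sum_{e\in E}\big[(u_e-x_e)(F_e(S^n))+x_e(B_e(S^n))\big]\\
&\quad+\sum_{v\in V^\circ}\Big[\sum_{q\in\operatorname{Ex}_v(S^n)}(U_v-Y_v)(q)+\sum_{q\in\operatorname{En}_v(S^n)}Y_v(q)\Big]\ \le\ 2^{-n}.
\end{aligned}\tag{11}
$$

All terms are nonnegative, so each is at most $2^{-n}$.

*The cut.* Define a separation $S$ by

$$
S_v:=\liminf_{n\to\infty}S_v^n=\bigcup_{k}\bigcap_{n\ge k}S^n_v.
$$

For any nodes $v,w$ and times $\theta,\vartheta$,

$$
\theta\in S_v,\ \vartheta\notin S_w\quad\Longrightarrow\quad \theta\in S^n_v,\ \vartheta\notin S^n_w\ \text{ for infinitely many }n, \tag{12}
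$$

because $\theta\in S_v^n$ for all large $n$ and $\vartheta\notin S_w^n$ infinitely often. We check the three conditions of Lemma 3.

(i) By (12), each point of $F_e(S)$ lies in infinitely many of the sets $F_e(S^n)$. Their $(u_e-x_e)$-measures are summable by (11). The Borel–Cantelli Lemma gives $(u_e-x_e)(F_e(S))=0$. The same argument with the sets $B_e(S^n)$ and the measure $x_e$ gives $x_e(B_e(S))=0$.

(ii) Let $a<b$ with $a\in S_v$ and $b\notin S_v$. By (12), for infinitely many $n$ the interval $[a,b)$ contains an exit time $q\in\operatorname{Ex}_v(S^n)$. At this time $(U_v-Y_v)(q)\le2^{-n}$ by (11). Hence $\inf_{[a,b)}(U_v-Y_v)=0$.

(iii) Let $a<b$ with $a\notin S_v$ and $b\in S_v$. By (12), for infinitely many $n$ the interval $[a,b)$ contains an entry time $q\in\operatorname{En}_v(S^n)$. At this time $Y_v(q)\le2^{-n}$ by (11). Hence $\inf_{[a,b)}Y_v=0$.

By Lemma 3, $S$ is an $s$-$t$ Borel cut with $\operatorname{cap}(S)=\operatorname{val}(x)$. By Lemma 2, both $x$ and $S$ are optimal. □

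For $T_e(\theta)=\theta+\tau_e$, this is Theorem 3 of [8].

## 7 Conclusion and future work

The MaxFlow-MinCut Theorem for Borel flows follows from the static theorem by one passage to the limit, and the interval structure of the minimum cut is a consequence of complementary slackness. Our route bypasses the characterization of maximum flows by augmenting paths [8, Theorem 2] and does not reprove it.

The proof gives no rate at which the values of the finite networks converge, and it would be useful to have one for natural classes of data. It also needs the arrival maps to be independent of the flow. The questions in [8] about inflow-dependent and load-dependent transit times are not addressed here.

## A Preliminaries on measure theory

The distribution function of a finite signed Borel measure is right continuous and of bounded variation. A function of bounded variation has one-sided limits everywhere and only countably many discontinuities. We also use three standard facts about a finite nonnegative Borel measure $\nu$ on $\mathbb R$; see [12] for background.

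**(A1) Inner regularity.** For every Borel set $Z$ and every $\epsilon>0$, there is a compact $K\subseteq Z$ with $\nu(Z\setminus K)<\epsilon$.

**(A2) Compactness.** Every sequence of measures with $0\le\mu_n\le\nu$ has a subsequence that converges on each Borel set to a measure $\mu$ with $0\le\mu\le\nu$. Indeed, the densities $d\mu_n/d\nu$ take values in $[0,1]$, so a subsequence converges weakly in the Hilbert space $L^2(\nu)$. Testing against indicator functions gives the claim. See also [9, Lemma 3.1].

**(A3) Borel–Cantelli Lemma.** If Borel sets $A_n$ satisfy $\sum_n\nu(A_n)<\infty$, then the points lying in infinitely many $A_n$ form a $\nu$-null set.

## B Proof of the technical lemma

*Proof of Lemma 1* Let $K\subseteq Z$ be compact and nonempty, with minimum $a$ and maximum $b$. The set $[a,b]\setminus K$ is a countable disjoint union of open intervals $(a_i,b_i)$ whose endpoints lie in $K$. Therefore

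$$
\mu(K)=M(b)-M(a-)-\sum_i\big[M(b_i-)-M(a_i)\big]=0.
$$

Applying (A1) to the total variation measure of $\mu$ now gives $|\mu(Z)|<\epsilon$ for every $\epsilon>0$. □
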